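# The Communication Complexity of Participation Games with a Unique Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In incentive-aware federated learning, the weights of the global objective are set by the Nash equilibrium of a data participation game. We ask how much communication is needed to find this equilibrium in uniform P-games, the classical extension of strongly monotone games in which uniqueness survives every change of linear costs and capacities. Each client knows its entire payoff function, has unlimited computing power, and may follow any randomized protocol. For $m$ clients and condition number $\kappa\ge 2^{\mathrm{poly}(m)}$, we prove that constant accuracy costs $(\log\kappa)^{\Theta(m)}$ bits. If the clients form two coalitions and the smaller has $d$ members, $2\le d\le (m-1)/3$, the exponent is exactly $d$. The lower bounds hold for smooth games with linear costs and diminishing returns, and they carry over to the learning problem. In contrast, polynomially many bits suffice whenever the uniform P-property follows from conditions that each client can check alone.

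## 1 Introduction

Federated learning (FL) relies on clients who decide for themselves how much data to supply. Blum et al. [2] and Murhekar et al. [3] model this decision as a game. Maleki, Raghavan and Yousefian [1] couple the game with federated averaging. They ask for explicit communication bounds when the game has a unique Nash equilibrium (NE), and they obtain such bounds under strong monotonicity. Uniqueness holds far more widely, which raises three questions. (Q1) Which payoffs give a unique NE regardless of the clients' costs and capacities? (Q2) How many bits must the clients exchange to find it? (Q3) What separates the easy classes of such games from the hard ones?

The answer to (Q1) is classical: the marginal losses must form a P-function [4, 5, 6]. Parise and Ozdaglar [7] identify the uniform version of this property as the natural condition for scalar games of strategic substitutes. Free riding in FL is an interaction of this kind.

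On (Q2), the method of [1] reaches accuracy $\varepsilon$ in $O(\kappa^2\log(1/\varepsilon))$ rounds for a strongly monotone game with condition number $\kappa$. Cutting-plane methods need a number of rounds polynomial in $m$ and $\log(\kappa/\varepsilon)$ [8]. Exponential communication lower bounds are known for games without such structure [9, 10]. Recent hardness results under uniqueness concern running time for bimatrix games [11] and queries for unique sink orientations [12]. Neither resource is limited for a client that holds its own payoff. To our knowledge, no superpolynomial communication lower bound was known for P-games.

On (Q3), uniqueness can make communication cheap, as in Yannakakis's clique versus independent set protocol [15]. Also, nested bisection is far from optimal for the related contraction and Tarski problems [13, 14]. One might therefore expect an efficient protocol for all P-games. We show that none exists.

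**Contributions.** (i) We prove that uniform P-games have randomized communication complexity $(\log\kappa)^{\Theta(m)}$, and we find the exact exponent for two coalitions. (ii) We transfer the lower bound to the FL problem of [1], even for public scalar quadratic losses. (iii) We give a polynomial protocol for every class of uniform P-games defined by separate conditions on the clients.

The lower bound uses the lifting theorem of Göös, Pitassi and Watson [16]. As in [10], one side's private index is carried by the strategy profile. The difficulty is that the P-property must hold at every profile, including those where the index is wrong and the other side reads meaningless data. Lemmas 4.7 and 4.9 resolve this without either side knowing the other's input. The nested search in Lemma 4.6 is in the spirit of [17, 18] and has the form of a Feistel network. We also borrow the diagonal scaling of Fisher and Fuller [19], and a use of polynomial evaluation that resembles Shamir's secret sharing [20].

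**Notation.** The symbol $\|\cdot\|$ denotes the maximum norm or its induced matrix norm. Logarithms are binary, and $[k]=\{1,\dots,k\}$. We write $u_{>k}$ and $u_{\ge k}$ for trailing subvectors, $\Psi'$ for a Jacobian, and $A_S$ for a principal submatrix. The *leading minors* of $A$ are the numbers $\det A_{[k]}$. Smooth means $C^\infty$.

## 2 Problem formulation

### 2.1 Uniform P-games

Client $i\in[m]$ chooses a contribution $N_i\in[1,2]$, measured in a fixed unit of data. It minimizes $l_i(N)=c_i(N)-a_i(N)$, its cost minus its payoff. Let $\mathcal N=[1,2]^m$ and $F_i=\partial l_i/\partial N_i$.

**Assumption 2.1 (Uniform P-game).** For all $N,N'\in\mathcal N$,
$$\|F(N)-F(N')\|\le\|N-N'\|,\qquad \max_i\,(N_i-N_i')\big(F_i(N)-F_i(N')\big)\ge \kappa^{-1}\|N-N'\|^2 .$$

Let $\mathcal G(m,\kappa)$ be the class of these games. In such a game, each $l_i$ is convex in $N_i$ and there is a unique NE $N^*$ [6, Props. 1.4.2 and 3.5.10]. The strongly monotone games of [1] belong to this class after rescaling, with $\kappa=m^{3/2}L_F/\mu_F$. Given local losses $f_i$, the learning problem of [1] is
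$$\min_x\ f(x)=\sum_{i=1}^m p_i(N^*)f_i(x),\qquad p_i(N)=\frac{N_i}{\sum_jN_j}.\tag{1}$$

Positivity of the maximum in Assumption 2.1 is necessary for robust uniqueness. Suppose the losses are convex in each client's own strategy and the maximum is nonpositive for some $N\ne N'$. Restrict client $i$ to the interval between $N_i$ and $N_i'$, and lower its marginal cost by $(F_i(N)+F_i(N'))/2$. Then both profiles are equilibria.

### 2.2 Communication model

Client $i$ knows the function $l_i$. The clients post bits on a board visible to all, and they may use public randomness and unlimited computation. The server computes the output from the board. The cost of a protocol is the worst-case total number of bits. This model covers any scheme with local steps, compression or exact best responses.

We measure the least cost of succeeding with probability at least $2/3$ on every game in $\mathcal G(m,\kappa)$, for two tasks.

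- $\mathrm{CC}(m,\kappa)$ is the cost of finding $\hat N$ with $\|\hat N-N^*\|\le1/10$.
- For $\mathrm{CC}_d(m,\kappa)$, the clients form coalitions $\mathcal A$ and $\mathcal B$ with $|\mathcal B|=d$, and each coalition pools its information for free. The task is to estimate $N_i^*$ within $1/10$ for all $i\in\mathcal B$.

Clearly $\mathrm{CC}_d\le\mathrm{CC}$.

## 3 Algorithm outline

The upper bound comes from nested bisection. The coalition $\mathcal A$ solves its own subgame privately, and the other clients, numbered $1,\dots,d$, post only signs.

**Algorithm 1 (Nested bisection for $N_d^*$).** Set $q=\lceil d\log(2\kappa)\rceil+4$. During Solve$(k)$, the values $N_{k+1},\dots,N_d$ stay fixed.

1. **Solve$(0)$.** Coalition $\mathcal A$ computes the NE of its subgame, rounds each coordinate to the nearest multiple of $2^{-q}$, and posts it.
2. **Probe$(k,t)$.** Set $N_k=t$ and run Solve$(k-1)$. Client $k$ posts the sign of $F_k$ at the returned profile.
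3. **Bisection step for $k$.** Probe the midpoint of the current interval. It becomes the right endpoint if $F_k\ge0$, and the left endpoint otherwise.
4. **Solve$(k)$, $1\le k<d$.** If Probe$(k,1)$ gives $F_k\ge0$, or Probe$(k,2)$ gives $F_k\le0$, return that profile. Otherwise make $q$ bisection steps from $[1,2]$ and return the profile obtained at the final right endpoint.
5. **Output.** Make four bisection steps for client $d$ from $[1,2]$ and output the midpoint of the final interval.

## 4 Complexity analysis

Call client $i$ *$\delta$-content* at $N$ if $F_i(N)(N_i-t)\le\delta|N_i-t|$ for all $t\in[1,2]$. Rounding to multiples of $2^{-q}$ leaves boundary coordinates in place. Hence a $0$-content client is $2^{-q}$-content after rounding.

**Lemma 4.1.** Let Assumption 2.1 hold and let $N,N'\in\mathcal N$. Suppose each client $i$ is $\delta$-content at both profiles, or has $|N_i-N_i'|\le\delta$, or has $(N_i-N_i')(F_i(N)-F_i(N'))\le0$. Then $\|N-N'\|\le2\kappa\delta$.

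*Proof.* In each case, $(N_i-N_i')(F_i(N)-F_i(N'))\le2\delta\|N-N'\|$. Apply Assumption 2.1. ∎

### 4.1 Main results (Uniform P-games)

**Theorem 4.2.** There is an absolute constant $C$ such that the following hold for $m\ge7$ and $\log\kappa\ge m^C$.

(i) [Two coalitions] For $2\le d\le(m-1)/3$,
$$(m^{-C}\log\kappa)^d\ \le\ \mathrm{CC}_d(m,\kappa)\ \le\ (m^{C}\log\kappa)^d .$$

(ii) [Separate clients]
$$(m^{-C}\log\kappa)^{\lfloor(m-1)/3\rfloor}\ \le\ \mathrm{CC}(m,\kappa)\ \le\ (m^{C}\log\kappa)^{m-1}.$$

(iii) [Hard games] The lower bounds hold for smooth games in which $c_i(N)=2N_i$, every payoff increases with every contribution, and every minor of $F'$ is positive on $\mathcal N$. In particular, $\partial^2a_i/\partial N_i\partial N_j<0$ for all $i,j$.

For $\log\kappa=m^{C+1}$, the complexity is therefore $m^{\Theta(m)}$ bits.

**Corollary 4.3.** The lower bound in Theorem 4.2(ii) also holds for finding $x$ with $|f'(x)|\le1/(10m)$ in problem (1). This is so even for public scalar losses $f_i(x)=\frac12(x-y_i)^2$ with $y_i\in\{0,1\}$.

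### 4.2 Main results (Conditions on individual clients)

**Theorem 4.4.** Let $\mathcal L_1,\dots,\mathcal L_m$ be public sets of loss functions with $\mathcal L_1\times\dots\times\mathcal L_m\subseteq\mathcal G(m,\kappa)$, and let $0<\varepsilon\le1/2$. On this class, a deterministic protocol finds $\hat N$ with $\|\hat N-N^*\|\le\varepsilon$ using $O(m^3\log^2(\kappa/\varepsilon))$ bits.

One example is the class of $1$-Lipschitz, continuously differentiable $F$ with $\partial_iF_i\ge\kappa^{-1}+\sum_{j\ne i}|\partial_jF_i|$. By Theorem 4.4, any hard family must obtain the P-property from correlation between the clients' payoffs.

### 4.3 Analysis

We build the hard games in three steps. We hide a sign in a map with positive leading minors, split that map between two parties, and turn the result into a game.

Fix $2\le d\le(m-1)/3$ and an integer $b\ge m^{C_0}$, where $C_0$ is a large absolute constant. Set
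$$\eta=2^{-b},\qquad B=\lfloor b/2\rfloor,\qquad T=B^{d-1}.$$
A positive number $K$ is *moderate* if it depends only on $(m,d,b)$ and $|\log K|\le m^{O(1)}b$, with an absolute implied constant. Sums, products, reciprocals and $\mathrm{poly}(m)$-th powers of moderate numbers are moderate.

The next lemma is the shifted-grid cover familiar from Kolmogorov's superposition theorem. It is proved in the Appendix.

**Lemma 4.5.** Let $1\le k\le d$, $h>0$ and $\theta=1/(2d+2)$. For $c=0,\dots,d$, call the points of $h(\mathbb Z^k+\frac{c}{d+1}\mathbf 1)$ *nodes of color $c$*. Let $\mathcal V_h$ be the set of all nodes, and let $Q_v$ be the closed cube with center $v$ and radius $(1-\theta)h/2$. Then cubes of the same color are at least $\theta h$ apart. Moreover, there are smooth $O(d^3)/h$-Lipschitz functions $\varphi_v\ge0$, supported in $Q_v$, with $\sum_v\varphi_v=1$.

Put $h_k=\eta^{2(d-k)}$ for $0\le k<d$, and $h=\eta^2h_0$.

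**Lemma 4.6.** There are a uniform random sign $\beta$ and a random smooth map $E:\mathbb R^d\to[-3,3]^d$ with the following properties.

(i) $E'$ is moderately bounded, and the leading minors of $I+E'(u)$ are at least $1$. If $|u_j|\ge4$, then rows $j+1,\dots,d$ of $E'(u)$ vanish.

(ii) Some $w^*\in[-3,3]^d$ satisfies $w^*+E(w^*)=0$ and $w_d^*=\beta$. Also, $\beta E_d\le0$ everywhere.

(iii) For each $v\in\mathcal V_h$, the restriction $E|_{Q_v}$ is one of at most $2^{4d^2}$ fixed functions.

(iv) An algorithm that adaptively requests at most $T$ of these restrictions guesses $\beta$ with probability at most $0.55$.

*Proof.* For $1\le k<d$, define functions on $\mathbb R^{d-k}$ by
$$\gamma_k=\sum_{v\in\mathcal V_{h_k}}\xi_{k,v}\,\varphi_v,\qquad \tilde\gamma_k=\sum_{v\in\mathcal V_{h_0}}\mathrm{rd}(\gamma_k(v))\,\varphi_v .$$
Each sum uses the partition of its own mesh. The $\xi_{k,v}$ are uniform on $[-1,1]$, independent of each other and of $\beta$, and $\mathrm{rd}$ rounds to the nearest multiple of $\eta$.

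Let $z_k(u)=u_k-\gamma_k(u_{>k})$. The function $\gamma_k$ is $O(d^4)/h_k$-Lipschitz, and $h_{k-1}=\eta^2h_k$. For large $C_0$, we therefore have $3Th_{k-1}\le h_k$ and
$$\|u_{\ge k}-u'_{\ge k}\|\le3Th_{k-1}\ \Longrightarrow\ |z_k(u)-z_k(u')|\le\eta/2.\tag{2}$$
In particular, $|\tilde\gamma_k-\gamma_k|\le\eta$.

Fix a smooth nondecreasing $\sigma$ with $\sigma(t)=\operatorname{sign}t$ for $|t|\ge1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Set $s_k(u)=\sigma\big((u_k-\tilde\gamma_k(u_{>k}))/\eta\big)$ for $k<d$, and $s_d=-\beta/3$. For $k=1,\dots,d$, define
$$\chi_k=\chi\Big(4^k\sum_{j<k}G_j^2\Big),\qquad E_k=3\chi_ks_k,\qquad G_k=u_k+E_k.\tag{3}$$

(i) By (3), $G_k$ is a function of $G_1,\dots,G_{k-1}$ and $u_{\ge k}$. Its partial derivatives in these arguments are moderately bounded, and the one in $u_k$ is at least $1$. Thus $G'=LG'+U$, where $L$ is strictly lower triangular and $U$ is upper triangular with diagonal entries at least $1$. The factorization $I+E'=(I-L)^{-1}U$ gives the first two claims. If $|u_j|\ge4$, then $|G_j(u)|\ge1$, so $\chi_k$ vanishes near $u$ for all $k>j$.

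(ii) Set $w_d^*=\beta$. For $k=d-1,\dots,1$, let $w_k^*\in[-3,3]$ be a root of $t\mapsto t+3s_k(t,w^*_{>k})$. Induction on $k$ gives $\chi_k(w^*)=1$ and $G_k(w^*)=0$. Finally, $\beta E_d=-\chi_d\le0$.

(iii) Fix $v\in\mathcal V_h$ and $k<d$. There are two cases.

- *Case $|z_k(v)|>3\eta$.* By (2), on $Q_v$ the number $u_k-\tilde\gamma_k(u_{>k})$ has the sign of $z_k(v)$ and absolute value above $\eta$. Hence $s_k=\operatorname{sign}z_k(v)$ on $Q_v$. At each point of $Q_v$, either $\chi_k=1$ and $|G_k|\ge2$, or $4^k\sum_{j<k}G_j^2>1$. In both situations, $\chi_j=0$ for all $j>k$.
- *Case $|z_k(v)|\le3\eta$.* Since $h<\theta h_0$, the projection of $Q_v$ to the last $d-k$ coordinates meets at most one cube of mesh $h_0$ of each color. So $s_k|_{Q_v}$ is determined by at most $d+1$ multiples of $\eta$, each within $4\eta$ of $v_k$. These depend only on the $\xi_{k,v'}$ with $\|v'-v_{>k}\|\le h_k$.

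There are thus at most $2+9^{d+1}$ possibilities for $s_k|_{Q_v}$. By (3), there are at most $2(2+9^{d+1})^{d-1}\le2^{4d^2}$ possibilities for $E|_{Q_v}$.

(iv) Identify a request with its node $v$. Call it *$k$-deep* if $|z_j(v)|\le3\eta$ for all $j\le k$. By the first case above, the answer involves $s_k$ only if $v$ is $(k-1)$-deep.

Every request is *$0$-marked*. For $1\le k<d$, a $(k-1)$-marked request is *$k$-close* if $|z_k(v)|\le4\eta$. A $k$-close request $v$ is *$k$-marked* if $\|v_{>k}-v'_{>k}\|>3h_k$ for every earlier $k$-close request $v'$. Let $M_k$ be the number of $k$-marked requests.

*Claim 1. In any sequence of at most $T$ requests, each $k$-deep request $v$ has a $k$-marked request $\bar v$, made no later, with $\|v_{>k}-\bar v_{>k}\|\le3Th_k$.*

This is trivial for $k=0$. For $k\ge1$, induction gives a $(k-1)$-marked request within $3Th_{k-1}\le h_k$ of $v$ in the coordinates $k,\dots,d$. That request is $k$-close by (2). From it, at most $T-1$ steps of length at most $3h_k$ through earlier $k$-close requests lead to a $k$-marked one. This proves Claim 1.

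*Claim 2. For $1\le k<d$ and $r\ge1$,* $\ \Pr[M_k\ge r,\ M_{k-1}\le Br]\le\big(3^B\cdot4(d+1)\eta\big)^r$.

Condition on the algorithm's coins, on $\beta$, and on all $\gamma_j$ with $j\ne k$. Whether a request is $(k-1)$-deep or $(k-1)$-marked is then determined by the requests so far. For each word in $\{+,-,0\}^{Br}$, define a replay of the algorithm as follows.

- Successive $(k-1)$-marked requests receive successive letters of the word. The replay stops if it needs a further letter.
- When $\bar v$ receives $0$, uncover all $\xi_{k,v'}$ with $\|v'-\bar v_{>k}\|\le2h_k$.
- For a $(k-1)$-deep request $v$, take the earliest $\bar v$ supplied by Claim 1 at level $k-1$. If its letter is $\pm$, answer using $s_k=\pm1$. If its letter is $0$, answer truthfully, which needs only uncovered values.
- Answer all other requests truthfully. These answers do not involve $\gamma_k$.

In the true run, label a $(k-1)$-marked request $0$ if it is $k$-close, and with the sign of $z_k$ otherwise. By (2), the replay of any word that begins with the true labels coincides with the true run.

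Now fix a word. Call a request with letter $0$ *new* if its last $d-k$ coordinates are more than $3h_k$ away from those of every earlier request with letter $0$. For a new request $v$, some node $v'$ of mesh $h_k$ has $\varphi_{v'}(v_{>k})\ge1/(d+1)$. This node is within $h_k/2$ of $v_{>k}$, so $\xi_{k,v'}$ has not been uncovered. Given the past of the replay, the event $|z_k(v)|\le4\eta$ therefore has probability at most $4(d+1)\eta$. The values uncovered at $v$ determine whether it occurred.

Hence the probability that there are $r$ new requests, with the first $r$ all satisfying $|z_k|\le4\eta$, is at most $(4(d+1)\eta)^r$. A union bound over the words proves Claim 2.

Since $3^B\eta\le(\sqrt3/2)^b$, these bounds sum to at most $0.1$ over all $k$ and $r$. So with probability at least $0.9$, we have $M_{k-1}>BM_k$ whenever $M_k\ge1$. A $(d-1)$-deep request would then give $M_{d-1}\ge1$ by Claim 1, and hence $M_0>B^{d-1}=T$, which is impossible.

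If no request is $(d-1)$-deep, the run is identical for both values of $\beta$. The success probability is therefore at most $0.1+0.9/2=0.55$. ∎

**The two-party problem.** Let $\mathcal V$ be the set of nodes of mesh $h$ whose cubes meet $[-5,5]^d$. Let $\ell=4d^2$ and $n=\ell|\mathcal V|$. Then $n$ is moderate and $\log n\ge b$.

For each $v\in\mathcal V$, fix realizations $E_{v,s}$ of $E$, indexed by $s\in\{0,1\}^\ell$, that exhibit every possible restriction to $Q_v$. The *table* $Z(E)\in\{0,1\}^n$ lists, for each $v$, the first $s$ with $E_{v,s}=E$ on $Q_v$.

The table determines $E$ on $[-5,5]^d$, and hence $\beta$ by Lemma 4.6(ii). So $Z(E)\mapsto\beta$ is a partial Boolean function. Each bit of the table is determined by one restriction of $E$. By Lemma 4.6(iv), its randomized query complexity with error $1/3$ exceeds $T$. We use the following result, whose proof works input by input and so covers partial functions.

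**Lifting theorem [16].** *There is $c>0$ such that the following holds for all large $n$. Let a partial Boolean function on $\{0,1\}^n$ have randomized query complexity $R$ with error $1/3$. Alice holds $n$ indices in $[n^{256}]$, and Bob holds $n$ strings of $n^{256}$ bits. The $j$th index selects a bit $Z_j$ of the $j$th string. Evaluating the function at $Z$ with error at most $1/3$, whenever $Z$ is in its domain, requires at least $cR\log n$ bits, even with public coins.*

Let $J=n^{256\ell}$. This number is moderate because $\ell$ does not depend on $b$. Grouping the $\ell$ bits of each node, we view Alice's input as integers $I_v\in[J]$, and Bob's input as defining maps $S_v:[J]\to\{0,1\}^\ell$. The promise is that $(S_v(I_v))_v=Z(E)$ for some realization $E$. Finding $\beta$ then requires at least
$$cTb\ \text{ bits}.\tag{4}$$

**Lemma 4.7.** There are smooth maps $R^A,R^B:\mathbb R^m\to\mathbb R^m$, determined by Alice's and Bob's inputs respectively, with the following properties.

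(i) Both maps and their Jacobians are moderately bounded. The first $d$ coordinates of $R^A$ and the first $m-d$ coordinates of $R^B$ vanish.

(ii) Under the promise, the Jacobian of $H=\mathrm{id}+R^A+R^B$ has leading minors at least $1$ everywhere.

(iii) Under the promise, $H$ has a moderately bounded zero $\omega^*$ with $\omega_1^*=0$ and $\omega_m^*=\beta$.

*Proof.* Write $\omega=(o,\alpha,w)\in\mathbb R^{m-2d-1}\times\mathbb R^{d+1}\times\mathbb R^d$, with $\alpha$ indexed by colors. Let $c(v)$ be the color of $v$. Fix the following smooth functions:

- $\pi:\mathbb R\to(-5,5)$, equal to the identity on $[-4,4]$, with $0\le\pi'\le1$;
- $\rho$, equal to $1$ on $[-\frac14,\frac14]$ and supported in $(-\frac12,\frac12)$;
- $\psi_v:\mathbb R^d\to[0,1]$, equal to $1$ on $Q_v$, supported in the open cube of radius $h/2$ about $v$, and with moderately bounded gradient.

Put $u=\pi(w)$ coordinatewise, and define
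$$X_c(u)=\sum_{v\in\mathcal V:\ c(v)=c}\psi_v(u)I_v,\qquad Y(u,\alpha)=\sum_{v\in\mathcal V}\varphi_v(u)\sum_{a=1}^J\rho(\alpha_{c(v)}-a)\,E_{v,S_v(a)}(u).$$
Alice knows $X$ and Bob knows $Y$. Both are moderately bounded together with their first derivatives. On $Q_v$ we have $X_{c(v)}=I_v$. So under the promise,
$$\|e\|\le\tfrac14\ \Longrightarrow\ Y(u,X(u)+e)=E(u)\quad\text{for all }u\in(-5,5)^d.\tag{5}$$

For larger $e$, Bob may read the wrong entries. Alice cannot see his error, but she knows $e=\alpha-X(u)$ and can add a term that dominates it.

Let $K\ge1$ be a moderate bound on all minors of $I+E'$. Put $\Theta=2^{d+1}K$ and $D=\mathrm{diag}(\Theta,\dots,\Theta^d)$. Let $A=A(u,e)$ be the Jacobian of $u\mapsto Y(u,X(u)+e)$, and choose a moderate $\Lambda$ that exceeds $\|A\|$ for all $u$, $e$ and all inputs. Set $\lambda(e)=\Lambda\big(1-\chi(32\sum_ce_c^2)\big)$, and define
$$R^A=\big(0,\,-X(u),\,\lambda(\alpha-X(u))\,Du\big),\qquad R^B=\big(0,\,0,\,Y(u,\alpha)\big).$$
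Since $m-2d-1\ge d$, part (i) holds. By (5) and $\lambda(0)=0$, the point $\omega^*=(0,X(w^*),w^*)$ satisfies (iii).

For (ii), note that the first two blocks of $H$ are $o$ and $e$. The leading block of $H'$ of order $m-d$ is therefore the identity. Its Schur complement is the derivative of the third block of $H$ in $w$ with $e$ held fixed, namely
$$\Sigma=I+(A+\lambda(e)D)\Pi,\qquad \Pi=\mathrm{diag}(\pi'(w_j)).$$
It suffices to show that the leading minors of $\Sigma$ are at least $1$.

*Case $\|e\|>1/4$.* Here $\lambda(e)=\Lambda$. The matrix $A+\Lambda D$ is strictly diagonally dominant with positive diagonal, so its principal minors are positive. Hence
$$\det\Sigma_{[k]}=\sum_{S\subseteq[k]}\det(A+\Lambda D)_S\prod_{j\in S}\Pi_{jj}\ge1 .$$

*Case $\|e\|\le1/4$.* By (5), $A=E'(u)$. Put $t=\lambda(e)\ge0$ and $\Gamma=I+E'(u)+tD$. Then
$$\det\Gamma_{[k]}=\sum_{S\subseteq[k]}t^{k-|S|}\det(I+E')_S\prod_{j\in[k]\setminus S}\Theta^j .$$
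Among the sets $S$ of a given size, the initial segment has minor at least $1$. Its product of powers of $\Theta$ is at least $\Theta$ times that of any other set. Since $\Theta>2^dK$, every coefficient of this polynomial in $t$ is positive. The constant term is at least $1$, so $\det\Gamma_{[k]}\ge1$.

Now $\Sigma=(I-\Pi)+\Gamma\Pi$. If $\Pi=I$, we are done. Otherwise let $j$ be the first index with $\Pi_{jj}\ne1$, so that $|u_j|\ge4$. The leading minors of order below $j$ are those of $\Gamma$. Linearity in column $j$ gives
$$\det\Sigma_{[j]}=(1-\Pi_{jj})\det\Gamma_{[j-1]}+\Pi_{jj}\det\Gamma_{[j]}\ge1 .$$
By Lemma 4.6(i), each row $k>j$ of $\Sigma$ has the single nonzero entry $\Sigma_{kk}=1+t\Theta^k\Pi_{kk}\ge1$. This settles the remaining minors. ∎

The next lemma is proved in the Appendix.

**Lemma 4.8.** Let $F$ be smooth and $1$-Lipschitz on $\mathbb R^m$, and let $0<\varrho<1$. If all principal minors of $F'-2\varrho I$ are positive, then Assumption 2.1 holds with $\kappa=\varrho^{-2m}$.

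Let $V$ be the Vandermonde matrix with entries $V_{ki}=i^{k-1}$ for $k,i\in[m]$. Let $g$ be the last column of $V^{-1}$, and choose $i_0$ with $|g_{i_0}|=\|g\|$. For the lower bound, number the clients so that $i_0\in\mathcal B$. Let $\bar N=\frac32\mathbf 1$.

**Lemma 4.9.** Alice can assign payoffs to $\mathcal A$, and Bob to $\mathcal B$, so that under the promise the following hold. The game lies in $\mathcal G(m,\kappa_0)$ for a moderate $\kappa_0$, it has the properties in Theorem 4.2(iii), and
$$\Big\|N^*-\bar N-\frac{\beta g}{4\|g\|}\Big\|\le\frac1{50},\qquad\Big|\sum_iN_i^*-\frac{3m}2\Big|\le\frac1{100}.\tag{6}$$

*Proof.* Let $0<\tau<1$. In this proof, $O_*(\tau)$ denotes a quantity bounded by $\tau$ times a moderate number that does not depend on $\tau$. All the smallness requirements below are met by a moderate choice of $\tau$.

*Splitting.* Let $q_{\mathcal A}(t)=\prod_{i\in\mathcal A}(t-\tau i)$ and $q_{\mathcal B}(t)=\prod_{i\in\mathcal B}(t-\tau i)$. Define a polynomial of degree less than $m$ by
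$$\Phi_\omega(t)=\sum_{k=1}^m\omega_kt^{k-1}+q_{\mathcal B}(t)\sum_{k>d}R_k^A(\omega)\,t^{k-1-d}+q_{\mathcal A}(t)\sum_{k>m-d}R_k^B(\omega)\,t^{k-1-(m-d)} .$$
Let $W=\mathrm{diag}(1,\tau,\dots,\tau^{m-1})V$ and $\varsigma=\tau^{m-1}/(4\|g\|)$. For a public constant $\nu>0$, set
$$\omega(N)=W(N-\bar N)/\varsigma,\qquad F_i(N)=\nu\,\Phi_{\omega(N)}(\tau i).$$
For $i\in\mathcal A$ we have $q_{\mathcal A}(\tau i)=0$, so $F_i$ depends only on Alice's input. Likewise, $F_i$ depends only on Bob's input for $i\in\mathcal B$.

*Minors.* Let $\hat H(\omega)$ be the coefficient vector of $\Phi_\omega$, so that $F=\nu W^\top\hat H(\omega(N))$. The polynomials $q_{\mathcal A}$ and $q_{\mathcal B}$ are monic, and their other coefficients are $O_*(\tau)$. By Lemma 4.7(i), $\hat H-H$ and its Jacobian are $O_*(\tau)$ uniformly on $\mathbb R^m$. For small $\tau$, the leading minors of $\hat H'$ are therefore at least $1/2$.

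Let $S,S'\subseteq[m]$ have size $k$. The Cauchy–Binet formula gives
$$\det(W^\top\hat H'W)_{S,S'}=\sum_{|P|=|P'|=k}\tau^{\sum_{j\in P}(j-1)+\sum_{j\in P'}(j-1)}\det V_{P,S}\,\det\hat H'_{P,P'}\,\det V_{P',S'} .$$
Only $P=P'=[k]$ attains the least exponent $k(k-1)$. In that term the two Vandermonde determinants are positive integers. The minor is thus at least
$$\tau^{k(k-1)}\big(\tfrac12-O_*(\tau)\big)\ge\tau^{m^2}/4.$$

*Equilibrium.* By Cramer's rule, $\|(\hat H')^{-1}\|\le K_1$ everywhere, for a moderate $K_1$ independent of $\tau$. Hadamard's theorem [21, Thm. 5.3.10] says that a $C^1$ map of $\mathbb R^m$ with this property is a bijection. Its inverse is then $K_1$-Lipschitz. Since $\hat H(\omega^*)=O_*(\tau)$, the map $\hat H$ has a zero $\hat\omega$ with $\|\hat\omega-\omega^*\|\le1/100$. The corresponding zero of $F$ is
$$N^*=\bar N+\varsigma W^{-1}\hat\omega=\bar N+\frac{\hat\omega_m\,g}{4\|g\|}+O_*(\tau).$$
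The first row of $W$ consists of ones, so $\sum_i(N_i^*-\frac32)=\varsigma\hat\omega_1$. For small $\tau$, this gives (6), and in particular $N^*\in\mathcal N$.

*Payoffs.* Fix $\tau$, and then choose a moderate $\nu$ that makes $F$ $1$-Lipschitz. All minors of $F'=(\nu/\varsigma)W^\top\hat H'W$ are bounded below by a moderate number. Hence the principal minors of $F'-2\varrho I$ are positive for a moderate $\varrho<1$, and Lemma 4.8 gives a moderate $\kappa_0$. Finally, set
$$c_i(N)=2N_i,\qquad a_i(N)=2\sum_jN_j-\int_1^{N_i}F_i(t,N_{-i})\,dt .$$
Then $\partial(c_i-a_i)/\partial N_i=F_i$, and $N^*$ is the NE. On $\mathcal N$ we have $|F_i|\le1$ and $|\partial_jF_i|\le1$, so every partial derivative of $a_i$ is at least $1$. ∎

**Proof of Theorem 4.2.** *Lower bounds.* We have $\log\kappa_0\le m^{C_1}b$ for an absolute constant $C_1$. Take $b=\lfloor m^{-C_1}\log\kappa\rfloor$, which is at least $m^{C_0}$ when $C$ is large. The games of Lemma 4.9 then lie in $\mathcal G(m,\kappa)$.

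Alice and Bob can simulate any protocol for the two coalitions. By (6), an estimate of $N^*_{i_0}$ within $1/10$ reveals $\beta$. So (4) gives
$$\mathrm{CC}_d(m,\kappa)\ge c\lfloor b/2\rfloor^{d-1}b\ge(m^{-C}\log\kappa)^d$$
for large $C$. Taking $d=\lfloor(m-1)/3\rfloor$ gives the lower bound in (ii). Part (iii) follows from Lemma 4.9.

*Upper bounds.* Let $\delta_k=(2\kappa)^k2^{-q}$. We show by induction that all clients in $\mathcal A\cup[k]$ are $\delta_k$-content at the profile returned by Solve$(k)$. This holds for $k=0$, and it is immediate when Solve$(k)$ returns after probing $1$ or $2$.

Otherwise, the final left and right profiles $N^-,N^+$ satisfy $F_k(N^-)<0\le F_k(N^+)$ and $N_k^+-N_k^-=2^{-q}$. Lemma 4.1 gives $\|N^+-N^-\|\le\delta_k$. Hence $|F_k(N^+)|\le\delta_k$, which completes the induction.

Suppose a probe for client $d$ returns $N$ with $F_d(N)\ge0$, and that $N_d^*>N_d$. Then $F_d(N^*)\le0$, so Lemma 4.1 gives $\|N-N^*\|\le\delta_d\le1/16$. The opposite sign is symmetric. Thus $N_d^*$ always lies within $1/16$ of the current interval, and the final error is at most $1/32+1/16<1/10$.

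There are at most $4(q+2)^{d-1}$ calls to Solve$(0)$, so one run costs $O(m(q+2)^d)$ bits. Running the algorithm once for each client of $\mathcal B$ proves (i). For (ii), estimate each coordinate in turn, taking $\mathcal A$ to be a single other client and $d=m-1$. ∎

**Proof of Corollary 4.3.** Use the same games, with $y_{i_0}=1$ and all other $y_i=0$. Then $f'(x)=x-p_{i_0}(N^*)$. By (6), the number $p_{i_0}(N^*)-1/m$ has the sign of $\beta g_{i_0}$ and absolute value at least $0.22/(1.51m)>1/(7m)$. So any $x$ with $|f'(x)|\le1/(10m)$ reveals $\beta$. ∎

**Proof of Theorem 4.4.** We adapt the protocol of [15]. Let $q=\lceil\log(3\kappa/\varepsilon)\rceil$ and $\delta=2^{-q}$. Consider the grid of mesh $\delta$ in $\mathcal N$, and let $N^\circ$ be the rounding of $N^*$. Every client is $\delta$-content at $N^\circ$.

Call two grid points *$i$-compatible* if some loss in $\mathcal L_i$ makes client $i$ $\delta$-content at both. This relation is public. If two points are $i$-compatible for every $i$, the witnessing losses form a game in $\mathcal G(m,\kappa)$. By Lemma 4.1, the points are then within $2\kappa\delta$ of each other.

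Maintain a set $\mathcal C$, initially the whole grid. At each step, seek a client $i$ that is $\delta$-content at a grid point which is $i$-incompatible with at least $|\mathcal C|/(2m)$ points of $\mathcal C$. The first such client posts its point, and those incompatible points are deleted. The client's true loss shows that $N^\circ$ is never deleted. There are therefore $O(m^2q)$ steps, each costing $O(mq)$ bits.

When no client can post, more than half of $\mathcal C$ is $i$-compatible with $N^\circ$ for all $i$. The coordinatewise median of $\mathcal C$ is then within $2\kappa\delta$ of $N^\circ$, and so within $\varepsilon$ of $N^*$. ∎

## 5 Conclusions

A robustly unique equilibrium does not make incentive-aware FL cheap in communication. Uniform P-games require $(\log\kappa)^{\Theta(m)}$ bits, whatever the clients compute locally. Between two coalitions, with the smaller holding under a third of the clients, nested bisection attains the optimal exponent. Polynomial communication is restored when the property follows from conditions on individual payoffs.

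Two questions remain open. For separate clients, we place the exponent only between $\lfloor(m-1)/3\rfloor$ and $m-1$. Also, the hard games have $\kappa\ge2^{\mathrm{poly}(m)}$. Our theorem therefore rules out protocols polynomial in $m$ and $\log\kappa$, but not protocols polynomial in $m$ and $\kappa$.

## References

[1] F. Maleki, K. Raghavan, F. Yousefian. Incentive-aware federated averaging with performance guarantees under strategic participation. arXiv:2603.20873, 2026.

[2] A. Blum, N. Haghtalab, R. L. Phillips, H. Shao. One for one, or all for all: Equilibria and optimality of collaboration in federated learning. ICML, 2021.

[3] A. Murhekar, Z. Yuan, B. Ray Chaudhury, B. Li, R. Mehta. Incentives in federated learning: Equilibria, dynamics, and mechanisms for welfare maximization. NeurIPS, 2023.

[4] D. Gale, H. Nikaido. The Jacobian matrix and global univalence of mappings. *Math. Ann.*, 1965.

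[5] J. Moré, W. Rheinboldt. On P- and S-functions and related classes of n-dimensional nonlinear mappings. *Linear Algebra Appl.*, 1973.

[6] F. Facchinei, J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[7] F. Parise, A. Ozdaglar. A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis. *Games Econ. Behav.*, 2019.

[8] A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 2010.

[9] S. Hart, Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games Econ. Behav.*, 2010.

[10] Y. Babichenko, A. Rubinstein. Communication complexity of approximate Nash equilibria. STOC, 2017.

[11] A. Ghosh, P. W. Goldberg, A. Hollender. The complexity of computing a unique Nash equilibrium. arXiv:2612.13114, 2026.

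[12] J. Baligács, Y. Disser, N. Mosis. Finding the sink of an acyclic unique sink orientation takes superpolynomial time. arXiv:2612.37748, 2026.

[13] X. Chen, Y. Li, M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. STOC, 2024.

[14] X. Chen, R. Gao, Y. Li, A. Rubinstein, M. Yannakakis. Tarski fixed points in quasi-FPT queries. arXiv:2610.07055, 2026.

[15] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.

[16] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *SIAM J. Comput.*, 2020.

[17] K. Etessami, C. Papadimitriou, A. Rubinstein, M. Yannakakis. Tarski's theorem, supermodular games, and the complexity of equilibria. ITCS, 2020.

[18] J. Fearnley, S. Gordon, R. Mehta, R. Savani. Unique end of potential line. *J. Comput. Syst. Sci.*, 2020.

[19] M. E. Fisher, A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.*, 1958.

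[20] A. Shamir. How to share a secret. *Commun. ACM*, 1979.

[21] J. Ortega, W. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

## Appendix

**Proof of Lemma 4.5.** Nodes of one color are at least $h$ apart, so their cubes are at least $\theta h$ apart.

The cubes of radius $h/2$ about the nodes of one color tile $\mathbb R^k$. In each coordinate, the walls of the $d+1$ tilings are spaced $2\theta h$ apart. Each coordinate of a point $u$ is therefore at distance less than $\theta h$ from the walls of at most one color. Since $k\le d$, some color is avoided by every coordinate. So $u$ is within $(1-2\theta)h/2$ of a node.

Let $\phi_v$ be a product of smooth one-dimensional bumps with values in $[0,1]$, equal to $1$ within that distance of $v$ and supported in $Q_v$. It can be chosen $O(d^2)/h$-Lipschitz. At every point, $\sum_v\phi_v\ge1$ and at most $d+1$ terms are nonzero. The functions $\varphi_v=\phi_v/\sum_{v'}\phi_{v'}$ have the required properties. ∎

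**Proof of Lemma 4.8.** We use the Gale–Nikaido criterion in the form of [5] and [6, Prop. 3.5.9]. If $\Psi$ is $C^1$ and all principal minors of $\Psi'$ are positive on a box, then any two distinct points $N,N''$ of the box have an index $i$ with $(N_i-N_i'')(\Psi_i(N)-\Psi_i(N''))>0$.

Let $\Delta=N-N'\ne0$. At most $m-1$ of the numbers $|\Delta_i|$ are below $\|\Delta\|$. So for some $t=\varrho^j\|\Delta\|$ with $0\le j<m$, none of them lies in $(\varrho t,t)$. Let $N''$ agree with $N'$ where $|\Delta_i|\ge t$, and with $N$ elsewhere. Then $N''\ne N$ and $\|N''-N'\|\le\varrho t$.

The criterion, applied to $\Psi=F-2\varrho\,\mathrm{id}$, gives an index $i$ with $|\Delta_i|\ge t$ and
$$\operatorname{sign}(\Delta_i)\big(F_i(N)-F_i(N'')\big)\ge2\varrho t.$$
Since $|F_i(N'')-F_i(N')|\le\varrho t$, we conclude that
$$\Delta_i\big(F_i(N)-F_i(N')\big)\ge\varrho t^2\ge\varrho^{2m}\|\Delta\|^2.\qquad∎$$
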